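\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TP}{\mathsf{TP}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\too}{\mathsf{to}}
\newcommand{\MPsupge}{\overline{\MP}_{\ge 0}}
\newcommand{\TPsupge}{\overline{\TP}_{\ge 0}}
\newcommand{\TPsupinf}{\overline{\TP}_{=+\infty}}
\newcommand{\TPinfge}{\underline{\TP}_{\ge 0}}
\newcommand{\TPinfg}{\underline{\TP}_{>0}}
\newcommand{\PiTwo}{\mathbf{\Pi}^0_2}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Short Proofs for Counting Steps in Quantitative Games}
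\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic two-player games on infinite, finitely branching graphs, and strategies that know how many steps have been played.
Bose, Ibsen-Jensen, Purser, Totzke and Vandenhove (CONCUR 2024) proved three theorems in this setting.
A step counter suffices, uniformly, for every prefix-independent countable intersection of open, step-monotonic objectives.
A step counter with one more bit suffices for non-negative $\limsup$ total payoff.
A step counter with finite memory does not suffice for non-negative or for positive $\liminf$ total payoff.

We give short, self-contained proofs of all three.
For the upper bounds, we fix a sequence of deadlines before defining any move, which removes the original inductions over arenas and reduces the one-bit theorem to a single inequality.
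For the lower bound, we replace the infinite Ramsey theorem by the pigeonhole principle.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a game on a graph, two players build an infinite path, and Player~1 wins if the sequence of edge labels belongs to a given \emph{objective}.
In reactive synthesis, a winning strategy of Player~1 is a correct controller~\cite{Games}, so one wants to know how much such a strategy has to remember.

\paragraph{Strategy complexity}
On infinite graphs, finite memory is often too weak.
A modest form of infinite memory is a \emph{step counter}, which holds the length of the history and nothing else.
It is sometimes just short of sufficient.
For example, $\varepsilon$-optimal strategies for B\"uchi objectives in countable Markov decision processes can be implemented with a step counter and one bit, but not in general with the counter alone~\cite{KMST19}.

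\paragraph{Quantitative objectives}
Mean-payoff ($\MP$) and total-payoff ($\TP$) objectives compare the $\limsup$ (overlined) or $\liminf$ (underlined) of the running average or running sum of weights with a threshold.
They need no memory on finite graphs~\cite{EM79,GZ04}.
On infinite graphs, some variants still need none~\cite{OS24}, while others need infinite memory; see~\cite{MM23} for the corresponding questions in Markov decision processes.
Bose, Ibsen-Jensen, Purser, Totzke and Vandenhove~\cite{BIPTV24} determined when a step counter suffices, over finitely branching graphs, for the classical variants on the second level of the Borel hierarchy.
Their classification rests on three theorems, of which we know no proofs other than theirs.

\paragraph{Our contributions}
We reprove these three theorems with their original hypotheses and conclusions.
All concern finitely branching arenas, and the upper bounds allow unbounded weights and any number of vertices.
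The only outside facts we use are K\H{o}nig's lemma and, for uniformity, the well-ordering theorem.
Table~\ref{tab:compare} compares the proofs.
\begin{itemize}
\item A step counter with finite memory does not suffice for $\TPinfge$ or $\TPinfg$, even on acyclic arenas with weights $-1,0,1$ (Theorem~\ref{thm:lower}).
We attach to each memory state the least payoff with which it can be reached.
With $K$ states, one of $K+1$ given integers is missed, and a quantity that rises by at most $1$ per round cannot cross a value that it never takes.
\item A step counter suffices uniformly for prefix-independent countable intersections of open, step-monotonic objectives (Theorem~\ref{thm:pi2}), and so for $\MPsupge$ and $\TPsupinf$ (Corollary~\ref{cor:mp}).
We choose deadlines that suit \emph{all} histories in the winning region, whichever strategy produced them.
The game then splits into independent games of finite duration.
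\item A step counter with one bit suffices for $\TPsupge$ (Theorem~\ref{thm:bit}).
This is where the proof shrinks most.
We compress \emph{one} winning strategy in one pass, by always imitating a history of least payoff.
No winning region, auxiliary safe strategy or preorder on histories is needed.
\end{itemize}
The short examples showing that the upper bounds are tight are in~\cite[Lemmas~4 and~5]{BIPTV24}; we neither use nor repeat them.

Several ingredients come from earlier work.
From~\cite{BIPTV24} we take step-monotonicity (a special case of a notion from~\cite{BFRV23}), the division of time into ``bubbles'' by K\H{o}nig's lemma, the bit that records success in the current bubble, and the idea of a delay-or-exit game in which the opponent chooses how long a delay lasts.
Bubbles with a bit appear before that in~\cite{KMST19}, where the bubbles are also read off a given strategy in advance.
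Treating a class of histories as its worst member is a classical way to save memory~\cite{EJ91,Ohl23,CO23}.
The closest instance is the work of Colcombet, Fijalkow and Horn on safety objectives: our Lemma~\ref{lem:edge} and inequality~\eqref{eq:invariant} are finite-horizon and numerical relatives of arguments in~\cite[Lemmas~4.2 and~4.4]{CFH24}.
The uniformisation by a well-order is standard; compare~\cite[Lemma~5]{CN06}.
What we add is the missing-value argument, and the two constructions that make the inductions over arenas unnecessary.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{L{3.6cm}|L{6.6cm}|L{3.9cm}}
Result & Proof in~\cite{BIPTV24} & Proof here\\\hline\hline
SC\,+\,FM insufficient for $\TPinfge$ and $\TPinfg$
& Theorem~10: elimination of the counter (Lemmas~1, 7), payoff computation (Lemma~8), infinite Ramsey theorem on memory updates (Lemma~9)
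& Theorem~\ref{thm:lower}: pigeonhole principle on least payoffs\\\hline
SC sufficient for prefix-independent $\bigcap_m O_m$, each $O_m$ open and step-monotonic
& Theorem~16: K\H{o}nig's lemma, simulation of arbitrary strategies (Lemma~14), induction over partly fixed product arenas with two invariants, uniformisation
& Theorem~\ref{thm:pi2}: K\H{o}nig's lemma, choice of a best edge, uniformisation\\\hline
SC\,+\,1 bit sufficient for $\TPsupge$
& Theorem~20: K\H{o}nig's lemma, safe strategy on a winning region in $V\times\mathbb{Q}$ (Lemma~21), one-bit simulation with three invariants (Lemma~22), induction over product arenas
& Theorem~\ref{thm:bit}: K\H{o}nig's lemma, inequality~\eqref{eq:invariant}
\end{tabular}
\caption{Ingredients of the proofs. All arenas are finitely branching; SC is a step counter and FM is finite memory.}
\label{tab:compare}
\end{table}

\paragraph{Structure}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:lower} proves the lower bound.
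Section~\ref{sec:open} contains two small lemmas about deadlines.
Sections~\ref{sec:pi2} and~\ref{sec:bit} prove the two upper bounds, independently of each other.

\section{Preliminaries}\label{sec:prelim}

The definitions agree with those of~\cite{BIPTV24}.
The length of a word $x$ is $|x|$, and $w_{\le j}$ consists of the first $j$ letters of $w$.
A finite word counts as a prefix of itself.

\paragraph{Games}
An \emph{arena} $\A=(V,V_1,V_2,E)$ over a set $C$ of \emph{colours} has vertices $V=V_1\uplus V_2$ and edges $E\subseteq V\times C\times V$, with at least one edge leaving each vertex.
Player~$p$ chooses the next edge at the vertices of $V_p$.
\emph{Histories} are finite paths, including an empty one at each vertex, and \emph{plays} are infinite paths.
Both are written as sequences of edges, and $\too(h)$ is the last vertex of a history $h$.
The arena is \emph{finitely branching} if finitely many edges leave each vertex.
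There are then finitely many histories of a given length from a given vertex.

An \emph{objective} is a set $O\subseteq C^\omega$.
It is \emph{prefix-independent} if $xw\in O\Leftrightarrow w\in O$ for all $x\in C^*$ and $w\in C^\omega$.
Every notion defined for words over $C$ is applied to histories and plays through their sequences of colours.

\paragraph{Strategies}
A \emph{strategy}, always of Player~1, assigns an edge leaving $\too(h)$ to each history $h$ with $\too(h)\in V_1$.
A history or play is \emph{consistent} with the strategy if it follows these choices.
The strategy \emph{wins from $v$} if all consistent plays from $v$ are in $O$.
The vertices from which some strategy wins form the \emph{winning region}.

A \emph{step-counter strategy} has the form $h\mapsto\sigma(\too(h),|h|)$.
A strategy with a \emph{step counter and $K$ states} keeps a memory $(n,q)\in\N\times\{0,\dots,K-1\}$, initially $(0,0)$.
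At $v\in V_1$ it plays an edge $\sigma(v,n,q)$.
When either player takes an edge $e$, the memory becomes $(n+1,\delta(n,q,e))$, for a fixed function $\delta$.
We speak of a \emph{step counter and finite memory} if $K\in\N$ is arbitrary, and of a \emph{step-counter\,+\,$1$-bit} strategy if $K=2$.

A kind of strategy \emph{suffices} for $O$ over a class of arenas if, in each of them, every vertex of the winning region has a winning strategy of that kind.
It suffices \emph{uniformly} if, in each arena, a single such strategy wins from the whole winning region.

\paragraph{Quantitative objectives}
For $C\subseteq\mathbb{Q}$, let $\TP(x)$ be the sum of the letters of $x\in C^*$, and let $\MP(x)=\TP(x)/|x|$ for non-empty $x$.
We use the objectives
\begin{align*}
\MPsupge&=\{w\mid \textstyle\limsup_j\MP(w_{\le j})\ge0\}, &
\TPinfge&=\{w\mid \textstyle\liminf_j\TP(w_{\le j})\ge0\},\\
\TPsupinf&=\{w\mid \textstyle\limsup_j\TP(w_{\le j})=+\infty\}, &
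\TPinfg&=\{w\mid \textstyle\liminf_j\TP(w_{\le j})>0\},\\
\TPsupge&=\{w\mid \textstyle\limsup_j\TP(w_{\le j})\ge0\}.
\end{align*}
Among them, $\MPsupge$ and $\TPsupinf$ are prefix-independent.

\paragraph{Topology of objectives}
A finite word $x$ \emph{already satisfies} an objective $U$ if $xC^\omega\subseteq U$.
The objective $U$ is \emph{open} if each of its words has a finite prefix that already satisfies it.
The class $\PiTwo$ consists of the countable intersections of open objectives.

\section{Lower bound}\label{sec:lower}

In the following game, Player~1 starts with a debt and repays one unit per round.
She must not stop before the debt is repaid.
She must not go on for ever either, because Player~2 can make the total payoff dip during each round.

\begin{definition}\label{def:arena}
The arena $\A_0$ (Figure~\ref{fig:arena}) has vertices $s,t,r$, edges $(t,0,r)$ and $(r,0,r)$, and two infinite rays $s\to x_1\to x_2\to\cdots$ and $t\to y_1\to y_2\to\cdots$ whose edges have weight~$1$.
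For each $j\ge1$, it also has a path from $x_j$ to $t$ labelled by the word $(-1)^{3j}$, and a path from $y_j$ to $t$ labelled by the word $(-1)^{2j-1}\,0\,1^j$, both with fresh inner vertices.
Player~1 controls only~$t$.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,>=stealth]
\node[draw,minimum size=7mm] (s) at (0,0) {$s$};
\node[draw,circle,minimum size=7mm] (t) at (4,0) {$t$};
\node[draw,minimum size=7mm] (r) at (7,0) {$r$};
\draw[->] (-1,0) -- (s);
\draw[->,dashed] (s) -- node[below] {$1^j\,(-1)^{3j}$} (t);
\draw[->,dashed] (t) to[out=125,in=55,looseness=8]
  node[above] {$1^j\,(-1)^{2j-1}\,0\,1^j$} (t);
\draw[->] (t) -- node[below] {$0$} (r);
\draw[->] (r) to[out=25,in=-25,looseness=7] node[right] {$0$} (r);
\end{tikzpicture}
\caption{The arena $\A_0$. Exponents denote repetition. On a dashed arrow, Player~2 selects $j\ge1$ by deciding when to leave a ray of edges of weight $1$.}
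\label{fig:arena}
\end{figure}

If Player~2 stays on a ray for ever, the total payoff tends to $+\infty$.
Otherwise he first picks some $j\ge1$, and the play reaches $t$ after $4j$ steps with total payoff $-2j$.
At $t$, Player~1 either \emph{exits} to $r$, which freezes the total payoff, or \emph{delays}.
A delay starts a \emph{round}, whose \emph{size} $j\ge1$ is picked by Player~2.
The round takes $4j$ steps and adds $1$ to the total payoff.
On the way, the total payoff falls $j-1$ below its value at the start of the round.

\begin{lemma}\label{lem:lower}
From the vertex $s$ of $\A_0$,
\begin{enumerate}
\item some strategy wins for $\TPinfg$;
\item no strategy with a step counter and finite memory wins for $\TPinfge$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), Player~1 delays until she is at $t$ with a positive total payoff, and then exits.

For (2), suppose that a strategy $\sigma$ with a step counter and $K$ states wins.
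For $n\ge1$ and a state $q$, let $\mu(n,q)$ be the least total payoff of a history from $s$, consistent with $\sigma$, that ends in $t$ with memory $(4n,q)$.
This is an integer, or $+\infty$ if there is no such history.
Whenever $\mu(n,q)<0$, extending a history that attains it shows two things:
\begin{itemize}
\item[(a)] $\sigma$ delays at $t$ with memory $(4n,q)$, since exiting would lose;
\item[(b)] if a round takes the memory from $(4n,q)$ to $(4n',q')$, then $\mu(n',q')\le\mu(n,q)+1$.
\end{itemize}

For each $n$, the $K$ values $\mu(n,\cdot)$ miss one of the $K+1$ integers $0,-1,\dots,-K$.
So a single integer $a\le0$ is missed for infinitely many $n$.
Among these $n$, choose $n_0<n_1<\cdots$ with $-2n_0<a$ and $n_{i+1}-n_i>i$ for all $i$.
Let Player~2 reach $t$ at step $4n_0$, and then use the sizes $n_1-n_0,\ n_2-n_1,\dots$ for the successive rounds.

We claim that, for every $i$, the play is at $t$ at step $4n_i$, in a state $q_i$ with $\mu(n_i,q_i)<a$.
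For $i=0$, we have $\mu(n_0,q_0)\le-2n_0<a$.
If the claim holds for $i$, then $\sigma$ delays by~(a), and $\mu(n_{i+1},q_{i+1})\le a$ by~(b).
Equality is impossible because $a$ is missed at $n_{i+1}$.

Hence $\sigma$ never exits.
The round that starts at step $4n_i$ begins with total payoff $-2n_0+i$ and dips by $n_{i+1}-n_i-1\ge i$.
The $\liminf$ of the total payoff is thus at most $-2n_0<0$, a contradiction.
\end{proof}

\begin{theorem}[{\cite[Theorem~10]{BIPTV24}}]\label{thm:lower}
Over finitely branching arenas, a step counter and finite memory suffice neither for $\TPinfge$ nor for $\TPinfg$.
This holds even over acyclic arenas with weights in $\{-1,0,1\}$.
\end{theorem}

\begin{proof}
As $\TPinfg\subseteq\TPinfge$, Lemma~\ref{lem:lower} covers both objectives.
To make the arena acyclic, use the vertices $(v,n)$ with $n\in\N$, and an edge $((v,n),c,(v',n+1))$ for each $n$ and each edge $(v,c,v')$ of $\A_0$.
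The plays from $(s,0)$ correspond to the plays from $s$, and the new coordinate only repeats the step counter.
Both parts of the lemma therefore carry over.
\end{proof}

\section{Open objectives}\label{sec:open}

\paragraph{Deadlines}
In a finitely branching arena, what is forced eventually is forced within a bounded time.
We use this familiar fact (compare~\cite[Lemma~13]{BIPTV24}) in the following form.

\begin{lemma}\label{lem:konig}
In a finitely branching arena, let $\tau$ be a strategy, $v$ a vertex and $P$ a set of histories.
If every play from $v$ consistent with $\tau$ has a prefix in $P$, then there is $\ell$ such that every history from $v$ consistent with $\tau$ of length at least $\ell$ has a prefix in $P$.
\end{lemma}

\begin{proof}
The consistent histories from $v$ with no prefix in $P$ form a finitely branching tree without an infinite branch.
By K\H{o}nig's lemma, such a tree is finite.
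\end{proof}

Let $U$ be an objective and $k\in\N$.
A history $h$ with $|h|\le k$ is \emph{$(U,k)$-good} if Player~1 can continue from $h$ so that, whatever Player~2 does, the resulting history of length $k$ already satisfies $U$.
For $|h|<k$, this means that some extension $he$ by one edge is good if $\too(h)\in V_1$, and that all of them are good if $\too(h)\in V_2$.

\paragraph{Step-monotonicity}
For $x,y\in C^*$, write $x\preceq_U y$ if $xw\in U$ implies $yw\in U$ for all $w\in C^\omega$.
The objective $U$ is \emph{step-monotonic} if any two finite words of equal length are comparable for~$\preceq_U$.
For such an objective, one edge serves all good histories with a given length and last vertex.

\begin{lemma}\label{lem:edge}
Let $U$ be step-monotonic and $k\in\N$.
Every finitely branching arena has a step-counter strategy $\sigma_{U,k}$ that extends each $(U,k)$-good history $h$ with $|h|<k$ and $\too(h)\in V_1$ to a $(U,k)$-good history.
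\end{lemma}

\begin{proof}
Fix $v\in V_1$ and $n<k$, and consider the histories of length $n$ that end in $v$.
For an edge $e$ leaving $v$, let $G_e$ be the set of those $h$ for which $he$ is good.
If $g\in G_e$ and $g\preceq_U h$, then $h\in G_e$, because the moves that succeed after $ge$ also succeed after $he$.
So the finitely many sets $G_e$ are upward closed in a total preorder, and are therefore nested.
Let $\sigma_{U,k}(v,n)$ be an edge whose set contains all the others.
Each good $h$ lies in some $G_e$, and hence in this one.
The moves for $n\ge k$ are arbitrary.
\end{proof}

\section{Prefix-independent \texorpdfstring{$\PiTwo$}{Pi2} objectives}\label{sec:pi2}

When the objective is prefix-independent, no finite sequence of moves inside the winning region can spoil the game for Player~1.
The deadlines can therefore be chosen without knowing how she will play.

\begin{theorem}[{\cite[Theorem~16]{BIPTV24}}]\label{thm:pi2}
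Let $O_1,O_2,\dots$ be open, step-monotonic objectives whose intersection $O$ is prefix-independent.
Over finitely branching arenas, step-counter strategies suffice uniformly for $O$.
\end{theorem}

\begin{proof}
By prefix-independence, a play that follows a winning strategy stays in the winning region.
So restricting the arena to this region (if it is non-empty) creates no dead end, takes no move from Player~2, and preserves all winning strategies.
We may thus assume that Player~1 wins from every vertex.

\emph{Deadlines.}
Let $h$ be any history, let $m\ge1$, and let $\tau$ win from $\too(h)$.
Each play $\rho$ from $\too(h)$ consistent with $\tau$ has $h\rho\in O\subseteq O_m$.
As $O_m$ is open, $\rho$ has a prefix $x$ such that $hx$ already satisfies $O_m$.
By Lemma~\ref{lem:konig}, $h$ is $(O_m,k)$-good for all large $k$.
Now fix a vertex $u$.
Since finitely many histories of each length start in $u$, we can choose $0=k_0<k_1<\cdots$ such that, for all $m\ge1$,
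\[
\text{every history of length $k_{m-1}$ from $u$ is $(O_m,k_m)$-good.}
\]

\emph{The strategy.}
Using Lemma~\ref{lem:edge}, put $\sigma_u(v,n)=\sigma_{O_m,k_m}(v,n)$ for $k_{m-1}\le n<k_m$.
In a play from $u$ consistent with $\sigma_u$, the history at step $k_{m-1}$ is $(O_m,k_m)$-good, and the moves of both players keep it good up to step $k_m$.
So the play is in $O_m$ for every $m$, and $\sigma_u$ wins from~$u$.

\emph{Uniformity.}
Well-order $V$.
Let $\alpha(v,n)$ be the least $u$, if there is one, such that some history of length $n$ from $u$ to $v$ is consistent with $\sigma_u$.
Put $\sigma(v,n)=\sigma_{\alpha(v,n)}(v,n)$, with an arbitrary move where $\alpha$ is undefined.
Consider a play consistent with $\sigma$, through vertices $v_0,v_1,\dots$.
We have $\alpha(v_0,0)=v_0$, and a history witnessing $\alpha(v_n,n)=u$ remains consistent with $\sigma_u$ when extended by the next edge of the play.
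Hence $\alpha(v_n,n)$ is always defined and never increases, so it has a constant value $u$ from some step $N$ on.
Replacing the first $N$ edges of the play by a witness for $\alpha(v_N,N)$ gives a play from $u$ consistent with $\sigma_u$.
That play is in $O$, and by prefix-independence so is the original one.
\end{proof}

\begin{corollary}[{\cite[Corollary~17]{BIPTV24}}]\label{cor:mp}
Over finitely branching arenas, step-counter strategies suffice uniformly for each of $\MPsupge$ and $\TPsupinf$.
\end{corollary}

\begin{proof}
Take $\theta_m(j)=-j/m$ for the first objective and $\theta_m(j)=m$ for the second.
The objective is the intersection, over $m\ge1$, of the open sets
\[
O_m=\{w\mid \TP(w_{\le j})\ge\theta_m(j)\text{ for some }j\ge m\}.
\]
Let $|x|=|y|$.
If one of these words, say $y$, contains such a position $j$, then $x\preceq_{O_m}y$.
If neither does, then $\TP(x)\le\TP(y)$ implies $x\preceq_{O_m}y$.
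So $O_m$ is step-monotonic, and Theorem~\ref{thm:pi2} applies.
\end{proof}

\section{A non-prefix-independent \texorpdfstring{$\PiTwo$}{Pi2} objective}\label{sec:bit}

For $\TPsupge$, lost payoff may be impossible to recover, so the deadlines cannot suit all histories.
We take them from a single winning strategy instead.
Player~1 then pretends, at every step, that the past was the poorest history of this strategy that agrees with what she remembers.

\begin{theorem}[{\cite[Theorem~20]{BIPTV24}}]\label{thm:bit}
Over finitely branching arenas, step-counter\,+\,$1$-bit strategies suffice for $\TPsupge$.
\end{theorem}

\begin{proof}
Let $\tau$ win from $v_0$, and let $T$ be the set of histories from $v_0$ consistent with $\tau$.

\emph{Deadlines.}
For all $k\ge0$ and $m\ge1$, each play from $v_0$ consistent with $\tau$ has a prefix of length greater than $k$ and total payoff at least $-1/m$.
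Lemma~\ref{lem:konig} therefore gives $0=k_0<k_1<\cdots$ such that every history in $T$ of length $k_m$ has a prefix $x$ with
\[
k_{m-1}<|x|\le k_m\qquad\text{and}\qquad\TP(x)\ge-1/m.
\]
Call any history $x$ with these two properties an \emph{$m$-peak}.
For a history $h$ with $k_{m-1}<|h|\le k_m$, let $\beta(h)=1$ if some prefix of $h$ is an $m$-peak, and $\beta(h)=0$ otherwise.
The empty history has $\beta=0$.
The \emph{type} of $h$ is $(\too(h),|h|,\beta(h))$.

\emph{The strategy.}
Each type $(v,n,b)$ that occurs in $T$ does so finitely often.
Let $g(v,n,b)\in T$ be a history of this type with least total payoff.
Writing $g=g(v,n,b)$, define the move (for $v\in V_1$) and the update of the bit (for $e$ leaving $v$) by
\[
\sigma(v,n,b)=\tau(g),\qquad\delta(n,b,e)=\beta(ge).
\]
For types that do not occur in $T$, define them arbitrarily.

\emph{Correctness.}
Let $\rho=e_1e_2\cdots$ be a play from $v_0$ consistent with $\sigma$, and let $v_n$ and $b_n$ be the vertex and the memory bit after $n$ steps.
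We show by induction that $g_n=g(v_n,n,b_n)$ is defined and that
\begin{equation}\label{eq:invariant}
\TP(g_n)\le\TP(\rho_{\le n}).
\end{equation}
For $n=0$, both histories are empty.
Given the claim for $n$, the history $g_ne_{n+1}$ is in $T$ by the definition of $\sigma$, and has type $(v_{n+1},n+1,b_{n+1})$ by the definition of $\delta$.
So $g_{n+1}$ is defined, and $\TP(g_{n+1})\le\TP(g_ne_{n+1})\le\TP(\rho_{\le n+1})$.

Now let $m\ge1$.
Since $g_{k_m}\in T$, the choice of $k_m$ gives $b_{k_m}=\beta(g_{k_m})=1$.
Take the least $n$ with $k_{m-1}\le n<k_m$ and $b_{n+1}=1$.
Then some prefix of $g_ne_{n+1}$ is an $m$-peak.
No prefix of $g_n$ is one, because $n=k_{m-1}$ or $\beta(g_n)=b_n=0$.
So $g_ne_{n+1}$ is itself an $m$-peak, and~\eqref{eq:invariant} yields
\[
\TP(\rho_{\le n+1})\ge\TP(g_ne_{n+1})\ge-1/m.
\]
As such an $n\ge k_{m-1}$ exists for every $m$, the play $\rho$ is in $\TPsupge$.
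\end{proof}

\begin{remark}
The proof uses only one property of $f=\TP$: if $|x|=|y|$ and $f(x)\le f(y)$, then $f(xc)\le f(yc)$ for every colour $c$.
So for any function $f\colon C^*\to\mathbb{R}$ with this property, step-counter\,+\,$1$-bit strategies suffice for $\{w\mid\limsup_jf(w_{\le j})\ge0\}$ over finitely branching arenas.
\end{remark}

\section{Conclusion}

Each of the three proofs compares the histories that a strategy cannot tell apart.
For the upper bounds, once the deadlines are fixed, one move is good enough for all of them.
For the lower bound, their least payoffs take too few values to count down a debt.
We have not addressed the objectives on the third level of the Borel hierarchy listed as open in~\cite{BIPTV24}.
One of them, a total payoff tending to $+\infty$, has since been shown to need no memory when the weights are integers~\cite{COV24}.

\end{document}
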